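\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem*{rk}{Remark}

\newcommand{\va}{{\bf a}}
\newcommand{\vb}{{\bf b}}
\newcommand{\vc}{{\bf c}}
\newcommand{\ve}{{\bf e}}
\newcommand{\vn}{{\bf n}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vw}{{\bf w}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vG}{{\bf G}}
\newcommand{\vH}{{\bf H}}
\newcommand{\vI}{{\bf I}}
\newcommand{\vK}{{\bf K}}
\newcommand{\vM}{{\bf M}}
\newcommand{\vP}{{\bf P}}
\newcommand{\vQ}{{\bf Q}}
\newcommand{\vZ}{{\bf Z}}
\newcommand{\vD}{{\bf D}}
\newcommand{\vO}{{\bf 0}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\obj}{\|\cdot\|_{\vZ,q}^q}

\title{Exact Concavity Conditions for Biodiversity Optimization}
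\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A microbial community can be reconstructed from sequencing data by minimizing a diversity of order $q\in(0,1)$ built on a similarity matrix $\vZ \in \bR^{N\times N}$. Concavity of the objective function ensures that a sparse minimizer exists, and a theorem of Foucart and Koslicki asserts concavity whenever $\|\vZ-\vI\|_{2\to2}\le q/2$. We show that this assertion is false, even with any smaller radius, and we replace it by a necessary and sufficient condition. For every similarity matrix and every $q\in(0,1)$, the objective function is concave on the nonnegative orthant if and only if $N$ explicit matrices, one per organism, are positive semidefinite. Sharp thresholds follow for the matrices $Z_{i,j}=\exp(-\kappa\, d(i,j))$. On any phylogenetic tree, concavity holds as soon as $\kappa\, d_{\min}\ge (1/q)\ln(N/(2q))$, which is optimal up to an additive $o(1)$. For arbitrary metrics, the threshold is $(2/q)\ln(N/4)+o(1)$. On the line, concavity holds for all configurations exactly when $q\ge 2-\sqrt2$.
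\end{abstract}

\section{Introduction}

Sequencing a metagenomic sample gives only indirect information about the organisms in it, and many candidate communities usually fit the same data. Foucart and Koslicki \cite{FK} proposed to select the least diverse candidate, using the diversity of Leinster and Cobbold \cite{LC}, which takes the resemblance between organisms into account. Concavity plays a central part in their analysis: a concave objective function has, under $m$ linear measurements, a minimizer involving at most $m$ organisms \cite[Prop.~3]{FK}. Their Theorem~2 states that, for an order $q\in(0,1)$, the objective function is concave when the similarity matrix is within $q/2$ of the identity in operator norm, and that it is not convex when this matrix is symmetric.

The other work on concavity known to us concerns orders $q\ge1$, on the probability simplex. At order one, Gallego-Posada et al.\ \cite{GAIT} conjectured concavity for positive definite matrices obeying a multiplicative triangle inequality. Miller \cite{Mil} disproved the conjecture, proved concavity for the exponential kernel on the line, and asked for tractable sufficient conditions. Sahasrabuddhe and Lambiotte \cite{SL} refuted a concavity claim of Ricotta and Szeidl \cite{RS} for orders $q\ge2$. They also showed that the region of strict concavity is convex at order three, where the Hessian depends linearly on the abundances.

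In this article, we determine exactly which similarity matrices give a concave objective function when $q\in(0,1)$. We first show that the sufficient condition of \cite{FK} is incorrect. We then prove that, although the Hessian depends nonlinearly on the abundances, the points where it is negative semidefinite form a convex cone. Consequently, it is enough to test the $N$ communities made of a single organism. This is our main result, Theorem~\ref{ThmMain}, and it requires no symmetry, invertibility, or strict positivity of the similarity matrix. Its proof borrows a classical idea from the theory of operator means \cite{KA} and of quadratic interpolation \cite{Don}, namely to build a function out of parallel sums \cite{AD}. Finally, we use the criterion to locate sharp thresholds for trees, for general metrics, and for the line.

\section{Proximity to the Identity as a Test for Concavity}

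Throughout, we fix $q\in(0,1)$ and set
\[
p:=2-q\in(1,2).
\]
A similarity matrix is any $\vZ\in[0,1]^{N\times N}$ with unit diagonal. In the notation of \cite{FK}, the objective function is
\begin{equation}
\|\vx\|_{\vZ,q}^q:=\sum_{j=1}^N\frac{x_j}{(\vZ\vx)_j^{1-q}},\qquad \vx\in\bR_+^N,
\end{equation}
where the terms with $x_j=0$ are zero. On the simplex $\Delta^N:=\{\vx\in\bR_+^N:\sum_jx_j=1\}$, it is the $(1-q)$th power of the diversity of \cite{LC}. Since $(\vZ\vx)_j\ge x_j$, the $j$th term lies between $0$ and $x_j^q$, so the function is continuous on $\bR_+^N$. Unless otherwise specified, concavity means concavity on $\bR_+^N$. Products, quotients, and powers of vectors are taken entrywise.

For a vector $\vx$ with positive entries and $\vu:=\vZ\vx$, differentiating twice shows, as in \cite{FK}, that the Hessian at $\vx$ is $-(1-q)\vM(\vx)$, where
\begin{equation}\label{DefM}
\vM(\vx):=\diag[\vu^{-p}]\,\vZ+\vZ^\top\diag[\vu^{-p}]-p\,\vZ^\top\diag[\vx\vu^{-p-1}]\,\vZ .
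\end{equation}
The weights $u_i^{-p}$ can differ by arbitrarily large factors, and the next example takes advantage of this.

\begin{prop}\label{PropCounter}
For every $q\in(0,1)$ and every $\varepsilon\in(0,1)$, the matrix
\[
\vZ=\begin{bmatrix}1&\varepsilon&0\\ \varepsilon&1&\varepsilon\\ 0&\varepsilon&1\end{bmatrix}
\]
satisfies $\|\vZ-\vI\|_{2\to2}=\sqrt2\,\varepsilon$, yet $\obj$ is not concave, even on $\Delta^3$.
\end{prop}

\begin{proof}
The symmetric matrix $\vZ-\vI$ has eigenvalues $0$ and $\pm\sqrt2\,\varepsilon$. Take $\vx=(t,t,1-2t)$ and $\vv=(-\varepsilon/2,\,1,\,\varepsilon/2-1)$, whose entries sum to zero. With $\vw:=\vZ\vv$, we have
\[
\langle\vM(\vx)\vv,\vv\rangle=\sum_{i=1}^3\big(2v_iw_iu_i^{-p}-p\,x_iu_i^{-p-1}w_i^2\big).
\]
As $t\to0^+$, the last two terms stay bounded, because $u_2\to\varepsilon$ and $u_3\to1$. The first term is at most $-(\varepsilon^2/2)((1+\varepsilon)t)^{-p}$, which tends to $-\infty$. Hence the second derivative in the direction $\vv$ is positive for small $t$.
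\end{proof}

\begin{rk}
The faulty step in the proof of \cite[Thm.~2]{FK} equates the largest singular values of $\vZ-\vI$ and of $\vD^{1/2}(\vZ-\vI)\vD^{-1/2}$ for a positive diagonal matrix $\vD$. Such a conjugation preserves eigenvalues, but not singular values. A valid norm condition is given in the appendix. The algorithms of \cite{FK} for taxonomic and co-occurrence matrices do not depend on this step.
\end{rk}

\section{The Vertex Criterion}

The matrix $\vM(\vx)$ may blow up at the boundary of $\bR_+^N$. We therefore work with
\begin{equation}\label{DefH}
\vH(\vx):=\vZ\,\diag[\vu^{p}]+\diag[\vu^{p}]\,\vZ^\top-p\,\vZ\,\diag[\vx\vu^{p-1}]\,\vZ^\top,\qquad \vu=\vZ\vx,
\end{equation}
which is continuous on all of $\bR_+^N$ and satisfies $\vH(t\vx)=t^p\vH(\vx)$ for $t\ge0$. Nothing is lost in this exchange.

\begin{lem}\label{LemDual}
If $\vx$ has positive entries, then $\vM(\vx)\succeq\vO$ if and only if $\vH(\vx)\succeq\vO$.
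\end{lem}

\begin{proof}
Set $\vP:=\diag[\vx\vu^{-p-1}]^{1/2}$, $\vQ:=\vP\,\diag[\vu^p]$, and $\vK:=\vP\vZ\vQ$. Then
\begin{align*}
p\,\vQ\vM(\vx)\vQ&=p(\vK+\vK^\top-p\vK^\top\vK)=\vI-(\vI-p\vK)^\top(\vI-p\vK),\\
p\,\vP\vH(\vx)\vP&=p(\vK+\vK^\top-p\vK\vK^\top)=\vI-(\vI-p\vK)(\vI-p\vK)^\top.
\end{align*}
Both conditions are thus equivalent to $\|\vI-p\vK\|_{2\to2}\le1$.
\end{proof}

To study how $\vH(\vx)$ behaves when two communities are merged, we place it in a larger family. For two vectors $\va,\dot\va\in\bR^N$, let
\[
\vG(\va,\dot\va):=\vZ\,\diag[\va]+\diag[\va]\,\vZ^\top-\vZ\,\diag[\dot\va]\,\vZ^\top .
\]
This expression is linear in the pair $(\va,\dot\va)$, and $\vH(\vx)=\vG(\vu^p,p\,\vx\vu^{p-1})$. Note that $p\,\vx\vu^{p-1}$ is the derivative of $(\vu+t\vx)^p$ at $t=0$. In the next lemma, likewise, $\dot\vc$ is what the chain rule gives as the derivative of the parallel sum $\vc$.

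\begin{lem}\label{LemPar}
Let $\va,\vb\in\bR_+^N$ be such that $\va+\vb$ has positive entries, and let $\dot\va,\dot\vb\in\bR^N$. If $\vG(\va,\dot\va)\succeq\vO$ and $\vG(\vb,\dot\vb)\succeq\vO$, then
\[
\vG(\vc,\dot\vc)\succeq\vO,\qquad\mbox{where}\quad
\vc:=\frac{\va\vb}{\va+\vb},\quad \dot\vc:=\frac{\dot\va\vb^2+\dot\vb\va^2}{(\va+\vb)^2}.
\]
\end{lem}

\begin{proof}
Fix $\vv\in\bR^N$ and put $\vw:=\vZ^\top\vv$, so that
\begin{equation}\label{FormG}
\langle\vG(\va,\dot\va)\vv,\vv\rangle=\sum\nolimits_i\big(2a_iv_iw_i-\dot a_iw_i^2\big).
\end{equation}
We split $\vw$ as $\vw'+\vw''$, with $\vw':=\vb\vw/(\va+\vb)$ and $\vw'':=\va\vw/(\va+\vb)$.

We claim that $\vw'$ is in the range of $\vZ^\top$. For $\vn\in\ker\vZ^\top$, formula \eqref{FormG} gives $\langle\vG(\va,\dot\va)\vn,\vn\rangle=0$. By positive semidefiniteness, the vector $\vG(\va,\dot\va)\vn=\vZ(\va\vn)$ is zero. Similarly, $\vZ(\vb\vn)=\vO$. The injective map $\vn\mapsto(\va+\vb)\vn$ therefore sends $\ker\vZ^\top$ into $\ker\vZ$, and it is onto because the two spaces have the same dimension. Since
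\[
\langle\vw',(\va+\vb)\vn\rangle=\langle\vw,\vb\vn\rangle=\langle\vv,\vZ(\vb\vn)\rangle=0,
\]
the vector $\vw'$ is orthogonal to $\ker\vZ$, which proves the claim.

Now choose $\vv'$ with $\vZ^\top\vv'=\vw'$ and set $\vv'':=\vv-\vv'$, so that $\vZ^\top\vv''=\vw''$. In view of $\va\vw'=\vb\vw''=\vc\vw$, we obtain
\[
0\le\langle\vG(\va,\dot\va)\vv',\vv'\rangle+\langle\vG(\vb,\dot\vb)\vv'',\vv''\rangle
=\sum\nolimits_i\big(2c_i(v_i'+v_i'')w_i-\dot c_iw_i^2\big)=\langle\vG(\vc,\dot\vc)\vv,\vv\rangle.\qedhere
\]
\end{proof}

We pass from parallel sums to ordinary sums through the following classical representation \cite[Thm.~6.2]{SSV}. Suppose that $\varphi:(0,\infty)\to[0,\infty)$ has a finite limit at $0$ and extends analytically to $\mathbb{C}\setminus(-\infty,0]$, with ${\rm Im}\,\varphi\ge0$ on the upper half-plane. Then there is a positive measure $\sigma$ on $(0,\infty)$ with $\int(1+s)^{-1}d\sigma(s)<\infty$ such that
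\[
\varphi(t)=\varphi(0^+)+t\lim_{r\to\infty}\frac{\varphi(r)}{r}+\int\frac{t}{t+s}\,d\sigma(s).
\]
This applies to $\varphi(t)=(1+t^{1/p})^p$, since $\arg t\in(0,\pi)$ implies $\arg(1+t^{1/p})\in(0,\pi/p)$. Taking $t=(\xi/\zeta)^p$ and multiplying by $\zeta^p$ yields
\begin{equation}\label{IntRep}
(\xi+\zeta)^p=\xi^p+\zeta^p+\int\frac{\xi^p\cdot s\zeta^p}{\xi^p+s\zeta^p}\,\frac{d\sigma(s)}{s},\qquad \xi,\zeta>0.
\end{equation}

\begin{lem}\label{LemCone}
If $\vx,\vx'\in\bR_+^N$ satisfy $\vH(\vx)\succeq\vO$ and $\vH(\vx')\succeq\vO$, then
\[
\vH(\vx+\vx')\succeq\vH(\vx)+\vH(\vx').
\]
\end{lem}

\begin{proof}
Let $\vu:=\vZ\vx$ and $\vu':=\vZ\vx'$. We first dispose of their common zeros. If $u_i=0$, then $Z_{i,k}x_k=0$ for all $k$, so that $H(\vx)_{i,j}=Z_{i,j}u_j^p$ for all $j$. In particular $H(\vx)_{i,i}=0$, and positive semidefiniteness forces $Z_{i,j}u_j=0$ for all $j$. It follows that, if $u_i=u_i'=0$, then the $i$th rows and columns of $\vH(\vx)$, $\vH(\vx')$, and $\vH(\vx+\vx')$ all vanish. Since $x_i=x_i'=0$ in this case, deleting the index $i$ from $\vZ$, $\vx$, and $\vx'$ does not affect the other entries. We may thus assume that $\vu+\vu'$ has positive entries.

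For $s>0$, let $(\vc_s,\dot\vc_s)$ be the pair that Lemma~\ref{LemPar} produces from
\[
(\va,\dot\va)=\big(\vu^p,\ p\,\vx\vu^{p-1}\big)\qquad\mbox{and}\qquad(\vb,\dot\vb)=s\,\big((\vu')^p,\ p\,\vx'(\vu')^{p-1}\big),
\]
so that $\vG(\vc_s,\dot\vc_s)\succeq\vO$. We claim that
\begin{align*}
(\vu+\vu')^p&=\vu^p+(\vu')^p+\int\vc_s\,\frac{d\sigma(s)}{s},\\
p(\vx+\vx')(\vu+\vu')^{p-1}&=p\,\vx\vu^{p-1}+p\,\vx'(\vu')^{p-1}+\int\dot\vc_s\,\frac{d\sigma(s)}{s}.
\end{align*}
At an index $i$ with $u_i,u_i'>0$, these identities are the value and the derivative at $t=0$ of \eqref{IntRep} for $\xi=u_i+tx_i$ and $\zeta=u_i'+tx_i'$. Differentiation under the integral is allowed because the partial derivatives of $\xi^p\zeta^p/(\xi^p+s\zeta^p)$ are $O(1/(1+s))$, locally uniformly in $\xi,\zeta>0$. At an index with $u_i=0$, we have $x_i=0$ and the $i$th entries of $\vc_s$ and $\dot\vc_s$ vanish, so both identities are trivial. The same is true if $u_i'=0$. By linearity of $\vG$, we conclude that
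\[
\vH(\vx+\vx')-\vH(\vx)-\vH(\vx')=\int\vG(\vc_s,\dot\vc_s)\,\frac{d\sigma(s)}{s}\succeq\vO.\qedhere
\]
\end{proof}

We can now state and prove the main result.

\begin{thm}\label{ThmMain}
Let $q\in(0,1)$ and let $\vZ$ be any similarity matrix. The map $\vx\in\bR_+^N\mapsto\|\vx\|_{\vZ,q}^q$ is concave if and only if, for each $k\in[1:N]$, the matrix $\vH^{(k)}\in\bR^{N\times N}$ with entries
\begin{equation}\label{Vertex}\tag{Vertex}
H^{(k)}_{i,j}=Z_{i,j}Z_{j,k}^{2-q}+Z_{j,i}Z_{i,k}^{2-q}-(2-q)Z_{i,k}Z_{j,k}
\end{equation}
is positive semidefinite. Whether or not this holds, the points of ${\rm int}(\bR_+^N)$ where the Hessian is negative semidefinite form a (possibly empty) convex cone. Finally, the map is never convex on $\bR_+^N$, and it is convex on $\Delta^N$ only when all the entries of $\vZ$ equal one.
\end{thm}

\begin{proof}
By Lemma~\ref{LemCone}, homogeneity, and continuity, the set $\mathcal{C}:=\{\vx\in\bR_+^N:\vH(\vx)\succeq\vO\}$ is a closed convex cone. By Lemma~\ref{LemDual}, the Hessian is negative semidefinite precisely on $\mathcal{C}\cap{\rm int}(\bR_+^N)$. As the map is continuous on $\bR_+^N$, it is concave if and only if $\mathcal{C}$ contains ${\rm int}(\bR_+^N)$, i.e., if and only if $\mathcal{C}=\bR_+^N$. This happens exactly when $\mathcal{C}$ contains the standard basis vectors $\ve_1,\ldots,\ve_N$. It remains to notice that $\vH(\ve_k)=\vH^{(k)}$.

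Convexity on $\bR_+^N$ fails because $\|t\ve_1\|_{\vZ,q}^q=t^q$. Convexity on $\Delta^N$ would give $\|\vx\|_{\vZ,q}^q\le1$ at the uniform vector $\vx$, since the value at each vertex is one. As $(\vZ\vx)_j\le1$ for all $j$, this forces $(\vZ\vx)_j=1$ for all $j$, so every entry of $\vZ$ is one.
\end{proof}

\begin{rk}
Once the powers $Z_{i,j}^{2-q}$ are available, the test takes $O(N^4)$ arithmetic operations. It also explains Proposition~\ref{PropCounter}. If $Z_{i,k}=0$, then $H^{(k)}_{i,i}=0$ and $H^{(k)}_{i,j}=Z_{i,j}Z_{j,k}^p$, so concavity requires the relation $Z_{i,j}>0$ to be transitive, however small the off-diagonal entries are.
\end{rk}

For matrices derived from distances, the following form of the criterion is more convenient.

\begin{cor}\label{CorSym}
Let $\vZ$ be a symmetric similarity matrix with positive entries. Then $\obj$ is concave if and only if
\begin{equation}\label{Sym}
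(B-A)^2\le qF
\end{equation}
for all $k\in[1:N]$ and all real numbers $(\beta_i)_{i\ne k}$, where, with $z_i:=Z_{i,k}$,
\[
A:=\sum_{i\ne k}z_i^p\beta_i,\qquad B:=\sum_{i\ne k}\beta_i,\qquad
F:=2\sum_{i,j\ne k}z_j^p\Big(\frac{Z_{i,j}}{z_iz_j}-1\Big)\beta_i\beta_j .
\]
\end{cor}

\begin{proof}
Write an arbitrary $\vv\in\bR^N$ as $v_i=\beta_i/z_i$, $i\in[1:N]$, and set $y:=B+\beta_k$. Since $z_k=1$, and since $Z_{i,j}=z_iz_j$ when $i=k$ or $j=k$, we have
\[
\langle\vH^{(k)}\vv,\vv\rangle=F+2(A+\beta_k)(B+\beta_k)-p(B+\beta_k)^2=F+qy^2-2(B-A)y .
\]
The minimum over $\beta_k$, hence over $y$, is $F-(B-A)^2/q$.
\end{proof}

\begin{rk}
For two organisms with mutual similarity $z\in(0,1)$, concavity is therefore equivalent to
\begin{equation}\label{Two}
z^q(1-z^{2-q})^2\le2q(1-z^2).
\end{equation}
This fails for $q=1/5$ and $z=q/2$, where the two sides are about $0.61$ and $0.40$, so the condition of \cite{FK} is insufficient already for $N=2$. For fixed $z\in(0,1)$, inequality \eqref{Two} also fails whenever $q$ is small enough. Since concavity passes to principal submatrices, a symmetric $\vZ$ that gives concavity at every order in $(0,1)$ must have entries in $\{0,1\}$. By transitivity, it is then a taxonomic matrix in the sense of \cite{FK}, i.e., the indicator of an equivalence relation.
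\end{rk}

\section{Threshold for a Phylogenetic Similarity Matrix}

From now on, $d$ is a metric on $N\ge2$ organisms with smallest nonzero value $d_{\min}$, and for $\kappa>0$ we set
\begin{equation}\label{ExpZ}
Z_{i,j}=\exp(-\kappa\,d(i,j)),\qquad \delta:=\max_{i\ne j}Z_{i,j}=\exp(-\kappa\,d_{\min}).
\end{equation}
The matrix $\vZ$ is called phylogenetic if the organisms are vertices (not necessarily leaves) of a weighted tree and $d$ is the path distance. For such matrices, concavity was inferred in \cite{FK} from $\kappa\,d_{\min}\ge\ln(2N/q)$. We shall see that a factor $1/q$ is needed in front of the logarithm.

\begin{thm}\label{ThmTree}
For a phylogenetic matrix, $\obj$ is concave under either of the conditions
\[
\mbox{(a)}\quad\kappa\,d_{\min}\ge\frac1q\ln\frac{N}{2q},
\qquad\qquad
\mbox{(b)}\quad\max_i\sum_{j\ne i}Z_{i,j}^q\le q .
\]
\end{thm}

\begin{proof}
Note that (a) reads $N\delta^q\le2q$. We absorb $\kappa$ into the edge lengths. After pruning unused branches, inserting edges of length zero, and suppressing vertices of degree two, we may assume that the organisms are exactly the leaves and that all other vertices have degree three. Adding $\varepsilon>0$ to each edge length preserves the hypotheses, and concavity passes to the limit $\varepsilon\to0$. So we may also assume that all lengths are positive.

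Fix $k$ and $(\beta_i)_{i\ne k}$ as in Corollary~\ref{CorSym}. Root the tree at $k$, call $o$ the only child of $k$, and reserve the word leaf for the organisms $i\ne k$. For a vertex $v\ne k$, let $v^-$ be its parent and let $L_v$ be the set of leaves at or below $v$. With $t_v:=\exp(2d(k,v))$, define
\[
\ell_v:=t_v-t_{v^-}>0,\qquad A_v:=\sum_{i\in L_v}z_i^p\beta_i,\qquad B_v:=\sum_{i\in L_v}\beta_i,\qquad
F_v:=2\sum_{w\mbox{\scriptsize\ at or below }v}\ell_wA_wB_w .
\]
If $i\wedge j$ denotes the last common ancestor of $i$ and $j$, then $Z_{i,j}=z_iz_jt_{i\wedge j}$, and $t_{i\wedge j}-1$ is the sum of the $\ell_w$ for which $i,j\in L_w$. Hence $F=F_o$, and we have to prove that $(B_o-A_o)^2\le qF_o$. We also record that $t_{i\wedge j}\le t_i=z_i^{-2}$ implies
\begin{equation}\label{Key}
z_i^p\,t_{i\wedge j}\,z_j^q=Z_{i,j}^q\,(z_i^2t_{i\wedge j})^{1-q}\le Z_{i,j}^q\qquad\mbox{for all }i,j\in[1:N].
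\end{equation}

\emph{Step 1: choice of weights.} Given weights $r_i\ge0$ on the leaves, set
\[
R_v:=\sum_{i\in L_v}r_i,\qquad\Theta_k:=1,\qquad\Theta_v:=\Theta_{v^-}+\ell_vR_v .
\]
We take the nonnegative weights that minimize the coercive quadratic function
\[
\frac12\sum_{v\ne k}\ell_vR_v^2+\frac12\sum_{i\in L_o}\ell_ir_i^2-\sum_{i\in L_o}(z_i^{-p}-1)r_i .
\]
The first-order optimality conditions state that, for each leaf $i$,
\begin{equation}\label{KKT}
\Theta_{i^-}+2\ell_ir_i\ge z_i^{-p}=t_iz_i^q,\qquad\mbox{with equality if }r_i>0 .
\end{equation}

\emph{Step 2: the total weight is at most $q$.} Call a leaf $i$ heavy if $2r_i>z_i^q$. For a heavy leaf $i$ with parent $v$, the equality in \eqref{KKT} gives
\begin{equation}\label{Heavy}
\Theta_v<(t_i-\ell_i)z_i^q=t_vz_i^q .
\end{equation}
In particular $v\ne k$, so $t_v>1$. Since $R_w\ge R_v$ for every ancestor $w\ne k$ of $v$, we also have $\Theta_v\ge1+(t_v-1)R_v$. Together with \eqref{Heavy} and $z_i^q\le1$, this yields $R_v\le z_i^q$. Two bounds follow:
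\begin{align}
r_i&\le z_i^q&&\mbox{for every leaf }i,\label{Bd1}\\
R_v&\le\frac{|L_v|}{2}\max_{j\in L_v}z_j^q&&\mbox{for every $v\ne k$ that is not a heavy leaf.}\label{Bd2}
\end{align}
The first is immediate. The second holds by definition at leaves that are not heavy. It holds at parents of heavy leaves because $|L_v|\ge2$ there, and it follows at all remaining vertices by induction, summing over the two children. The vertex $o$ is not a heavy leaf, as its parent is $k$. Using \eqref{Bd2} under (a) and \eqref{Bd1} under (b), we obtain $R_o\le q$.

\emph{Step 3: all the weights are positive.} Suppose that $r_i=0$. Then $\Theta_i=\Theta_{i^-}$, and \eqref{KKT} gives $z_i^p\Theta_i\ge1$. For a proper ancestor $g$ of $i$, let $W$ be the set of vertices that lie off the path from $g$ to $i$ and whose parent is an interior vertex of this path. The sets $L_w$, $w\in W$, are disjoint and contain neither $i$ nor $k$, and $i\wedge j=w^-$ for $j\in L_w$. From $\Theta_i=\Theta_g+\sum_{w\in W}(t_{w^-}-t_g)R_w$, we deduce
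\begin{equation}\label{Contra}
1\le z_i^p\Theta_g+\sum_{w\in W}z_i^p\,t_{w^-}R_w .
\end{equation}
Under (b), take $g=k$. By \eqref{Bd1} and \eqref{Key}, the latter being used also for $j=k$, the right-hand side of \eqref{Contra} is at most $\sum_{j\ne i}Z_{i,j}^q\le q<1$, a contradiction.

Under (a), let $g$ be the nearest ancestor of $i$ having a heavy leaf $j_0$ as a child, and let $g=j_0=k$ if there is no such ancestor. In both cases, $j_0\ne i$, $g=i\wedge j_0$, and $\Theta_g\le t_gz_{j_0}^q$, by \eqref{Heavy} or trivially. Moreover, no $w\in W$ is a heavy leaf. By \eqref{Bd2} and \eqref{Key}, the right-hand side of \eqref{Contra} is at most $\delta^q+(N-2)\delta^q/2=N\delta^q/2\le q<1$, again a contradiction.

\emph{Step 4: induction towards the root.} We show that
\begin{equation}\label{Induc}
R_vF_v\ge(B_v-\Theta_{v^-}A_v)^2\qquad\mbox{for all }v\ne k.
\end{equation}
At a leaf $i$, Step 3 gives equality in \eqref{KKT}, so the number $\tau:=1-z_i^p\Theta_{i^-}=2\ell_ir_iz_i^p$ belongs to $(0,1)$. Inequality \eqref{Induc} then reads $\tau\beta_i^2\ge\tau^2\beta_i^2$, which is true. At a vertex $v$ whose children $w$ and $w'$ satisfy \eqref{Induc}, the Cauchy--Schwarz inequality gives
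\[
F_w+F_{w'}\ge\frac{(B_w-\Theta_vA_w)^2}{R_w}+\frac{(B_{w'}-\Theta_vA_{w'})^2}{R_{w'}}\ge\frac{(B_v-\Theta_vA_v)^2}{R_v}.
\]
Using $\ell_vR_v=\Theta_v-\Theta_{v^-}$ and $\Theta_v\ge\Theta_{v^-}>0$, we derive
\begin{align*}
R_vF_v&\ge2\ell_vR_vA_vB_v+(B_v-\Theta_vA_v)^2\\
&=B_v^2-2\Theta_{v^-}A_vB_v+\Theta_v^2A_v^2\ \ge\ (B_v-\Theta_{v^-}A_v)^2 .
\end{align*}
This proves \eqref{Induc}. Taking $v=o$ and recalling that $0<R_o\le q$, we arrive at \eqref{Sym}.
\end{proof}

Condition (a) cannot be relaxed by any fixed amount, even for a tree whose leaves are all equidistant.

\begin{prop}\label{PropSharp}
Fix $q\in(0,1)$ and $\varepsilon>0$. For all large enough $N$, there is a phylogenetic matrix with $\kappa\,d_{\min}=(1/q)\ln(N/(2q))-\varepsilon$ for which $\obj$ is not concave.
\end{prop}

\begin{proof}
Place the organisms at the leaves of a star with equal edges, so that $Z_{i,j}=\delta$ for all $i\ne j$. With $n:=N-1$ and $\beta_i=1$, we have $B-A=n(1-\delta^p)$ and $F\le2\delta^p(n\delta^{-2}+n^2\delta^{-1})$. Thus \eqref{Sym} requires
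\begin{equation}\label{Star}
(1-\delta^p)^2\le\frac{2q}{n\delta^q}+2q\,\delta^{1-q}.
\end{equation}
Here $N\delta^q=2q\,e^{q\varepsilon}$. As $N\to\infty$, the left-hand side tends to $1$ and the right-hand side to $e^{-q\varepsilon}<1$.
\end{proof}

\begin{rk}
The value $\delta=q/(2N)$ allowed in \cite{FK} also violates \eqref{Star} for large $N$. Furthermore, the stars above show that the exponent $q$ in the dimension-free condition (b) cannot be increased, and that its right-hand side is optimal up to a factor of at most two.
\end{rk}

\section{Thresholds for Other Distance-Based Similarity Matrices}

Distances computed directly from sequences need not come from a tree. In the worst case, they call for a parameter $\kappa$ that is asymptotically twice as large.

\begin{thm}\label{ThmMetric}
Fix $q\in(0,1)$ and $\varepsilon>0$, and let $N$ be large enough. With $\vZ$ given by \eqref{ExpZ}, the map $\obj$ is concave for every metric satisfying
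\[
\kappa\,d_{\min}\ge\frac2q\ln\frac N4+\varepsilon,
\]
and it fails to be concave for some metric satisfying $\kappa\,d_{\min}=(2/q)\ln(N/4)-\varepsilon$.
\end{thm}

\begin{proof}
With $\beta_i=z_i^{q/2}\xi_i$ and all indices different from $k$, inequality \eqref{Sym} becomes
\begin{equation}\label{MetricForm}
2\|\xi\|_2^2+\sum_{i\ne j}S_{i,j}\xi_i\xi_j\ge\frac{A^2+B^2-2(1-q)AB}{q},
\end{equation}
where $S_{i,j}:=Z_{i,j}\big[(z_i/z_j)^{p/2}+(z_j/z_i)^{p/2}\big]$. Set $\eta:=\delta^{q/2}+\delta$. The triangle inequality gives $Z_{i,j}\le z_i/z_j\le1/Z_{i,j}$, so $0\le S_{i,j}\le Z_{i,j}^{q/2}+Z_{i,j}\le\eta$ for $i\ne j$. In terms of the positive and negative parts of $\xi$, we get
\[
\sum_{i\ne j}S_{i,j}\xi_i\xi_j\ge-2\eta\|\xi^+\|_1\|\xi^-\|_1\ge-\frac\eta2\|\xi\|_1^2 .
\]
The right-hand side of \eqref{MetricForm} is at most $(|A|+|B|)^2/q\le\eta^2\|\xi\|_1^2/q$. Since $\|\xi\|_1^2\le N\|\xi\|_2^2$, concavity holds as soon as $N(\eta/2+\eta^2/q)\le2$. This is the case for large $N$ when $N\delta^{q/2}\le4e^{-q\varepsilon/2}$.

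For the second statement, pick two disjoint groups $G_1,G_2$ of $n:=\lfloor(N-1)/2\rfloor$ organisms other than $k$. Let $d(k,j)=2$ for $j\in G_2$ and let all other nonzero distances equal $1$, which defines a metric. Then $S_{i,j}=2\delta$ within each group and $S_{i,j}\ge\delta^{q/2}$ across the groups. Take $\xi=1$ on $G_1$, $\xi=-1$ on $G_2$, and $\xi=0$ elsewhere. The left-hand side of \eqref{MetricForm} is at most $4n+4n^2\delta-2n^2\delta^{q/2}$, which is negative for large $N$ when $N\delta^{q/2}=4e^{q\varepsilon/2}$. The right-hand side is always nonnegative, so \eqref{MetricForm} fails.
\end{proof}

At the other extreme, organisms may be ordered along a single trait. Separation is then unnecessary, provided that the order is not too small.

\begin{thm}\label{ThmLine}
Let $q\in(0,1)$. The map $\obj$ is concave for all matrices $Z_{i,j}=\exp(-|s_i-s_j|)$, with $N\ge2$ and distinct $s_1,\ldots,s_N\in\bR$, if and only if $q\ge2-\sqrt2$.
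\end{thm}

\begin{proof}
We apply Corollary~\ref{CorSym}, translating the points so that $s_k=0$. Pairs on opposite sides of $0$ do not contribute to $F$. Hence $F=F_++F_-$ and $B-A=C_++C_-$, where the subscripts indicate the contributions of the two sides. For $s\ge0$, put
\[
a(s):=\sum_{s_i>s}e^{-p(s_i-s)}\beta_i,\qquad b(s):=\sum_{s_i>s}\beta_i,\qquad c(s):=b(s)-a(s).
\]
On the positive side, $Z_{i,j}/(z_iz_j)-1=\int_0^{\min\{s_i,s_j\}}2e^{2s}ds$, so $F_+=4\int_0^\infty e^{qs}ab\,ds$. The function $c$ is continuous and vanishes for large $s$. It satisfies $c(0)=C_+$ and, away from the points $s_i$, $c'=-pa$. Therefore $C_+^2=-\int_0^\infty(e^{qs}c^2)'ds=\int_0^\infty e^{qs}(2pac-qc^2)\,ds$, and
\[
qF_+-2C_+^2=\int_0^\infty e^{qs}\big(4qa^2-8(1-q)ac+2qc^2\big)\,ds .
\]
The integrand is nonnegative when $2(1-q)^2\le q^2$, i.e., when $q\ge2-\sqrt2$. The same argument applies to the negative side, and we get $qF\ge2C_+^2+2C_-^2\ge(B-A)^2$.

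Conversely, take the points $s_i=i/n$ for $|i|\le n^2$, with $k=0$ and $\beta_i=e^{-|s_i|}/n$. As $n\to\infty$, the Riemann sums $b(s)$ and $a(s)$ tend to $e^{-s}$ and $e^{-s}/(1+p)$, and they lie between $0$ and $e^{1-s}$. By dominated convergence and symmetry,
\[
F\to\frac{8}{p(1+p)}\qquad\mbox{and}\qquad B-A\to\frac{2p}{1+p}.
\]
If \eqref{Sym} holds for all $n$, then $p^3\le2(2-p)(1+p)$, i.e., $(p+2)(p^2-2)\le0$. This means that $q\ge2-\sqrt2$.
\end{proof}

\begin{rk}
For symmetric $\vZ$, concavity at one order implies concavity at all larger orders below one, as shown in the appendix. On $\Delta^N$, the function $(\|\vx\|_{\vZ,q}^q-1)/(1-q)$ tends to the entropy $-\sum_jx_j\ln(\vZ\vx)_j$ as $q\to1$. Each of our sufficient conditions for symmetric matrices thus also ensures that this entropy is concave. In particular, Theorem~\ref{ThmLine} contains the finitely supported case of \cite[Thm.~4.4]{Mil} as a limit.
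\end{rk}

\section{Discussion}

The distance from a similarity matrix to the identity does not control the concavity of the diversity objective. What decides it is the second-order behavior near the communities made of one organism, as recorded by the matrices \eqref{Vertex}. This test depends only on the database and on the order, so it can be run once, before any sample is sequenced. When it succeeds, \cite[Prop.~3]{FK} provides a sparse minimizer for every feasible set of measurements. For phylogenetic matrices, Theorem~\ref{ThmTree} indicates how to choose $\kappa$ without running the test, and Proposition~\ref{PropSharp} shows that small orders can require very large values of $\kappa$.

Two questions are left open. First, our criterion is exact on $\bR_+^N$, the setting of \cite[Thm.~2]{FK}. On the simplex, or on the feasible set of a particular sample, we have only established that it is sufficient, and an exact description there would be useful. Second, the best constant in condition (b) of Theorem~\ref{ThmTree} lies between $q$ and $2q$, and we do not know whether it equals $2q$.

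\section*{Appendix}

Two statements made in the remarks remain to be proved: 1) a valid operator-norm condition for concavity, and 2) the persistence of concavity when the order increases.

\paragraph{1)} The condition of \cite{FK} becomes correct, and with a larger radius, if it is imposed on $N$ specific conjugates of $\vZ-\vI$.

\begin{prop}
Let $\vZ$ be a similarity matrix with positive entries and let $\vD_k:=\diag[(\vZ\ve_k)^{p/2}]$. The map $\obj$ is concave if
\[
\|\vD_k^{-1}(\vZ-\vI)\vD_k\|_{2\to2}\le\frac{q}{2-q}\qquad\mbox{for all }k\in[1:N].
\]
\end{prop}

\begin{proof}
With $\vK:=\vD_k^{-1}\vZ\vD_k$, we have $\|\vI-p\vK\|_{2\to2}\le p-1+p\|\vK-\vI\|_{2\to2}\le1$. Since $\vD_k\ve_k=\ve_k$ and $\ve_k\ve_k^\top\preceq\vI$, it follows that
\[
p\,\vD_k^{-1}\vH^{(k)}\vD_k^{-1}=p\big(\vK+\vK^\top-p\,\vK\ve_k\ve_k^\top\vK^\top\big)\succeq\vI-(\vI-p\vK)(\vI-p\vK)^\top\succeq\vO .
\]
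Theorem~\ref{ThmMain} now applies.
\end{proof}

\paragraph{2)} Parallel sums also allow one to move from one order to another.

\begin{prop}
If $\vZ$ is symmetric and $\obj$ is concave, then $\|\cdot\|_{\vZ,q'}^{q'}$ is concave for every $q'\in(q,1)$.
\end{prop}

\begin{proof}
Let $\vx$ have positive entries and let $\vu=\vZ\vx$. From $\vH(\vx)\succeq\vO$, we get $\vZ\,\diag[\vu^p]+\diag[\vu^p]\,\vZ\succeq\vO$. Testing this on the eigenvectors of $\vZ$ shows that $\vZ\succeq\vO$. Hence $\vG(s{\bf 1},\vO)=2s\vZ\succeq\vO$ for all $s>0$, where ${\bf 1}$ is the all-ones vector. Let $(\vc_s,\dot\vc_s)$ be the pair that Lemma~\ref{LemPar} produces from $(\vu^p,p\,\vx\vu^{p-1})$ and $(s{\bf 1},\vO)$.

Set $p':=2-q'$ and $\theta:=p'/p\in(0,1)$. By scaling, there is a constant $\gamma>0$ such that
\[
\xi^\theta=\gamma\int_0^\infty\frac{\xi s}{\xi+s}\,s^{\theta-2}\,ds,\qquad\xi>0 .
\]
We use this identity and its derivative at $t=0$ for $\xi=(u_i+tx_i)^p$, the differentiation being justified by dominated convergence. This gives
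\[
\vG\big(\vu^{p'},\,p'\vx\vu^{p'-1}\big)=\gamma\int_0^\infty\vG(\vc_s,\dot\vc_s)\,s^{\theta-2}\,ds\succeq\vO .
\]
The left-hand side is the matrix $\vH(\vx)$ associated with the order $q'$, so the conclusion follows from Lemma~\ref{LemDual}.
\end{proof}

\end{document}
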